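# The Critical Gain for Sequential Retrieval in Input-Driven Hopfield Networks at Every Timescale Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network can replay a sequence when feedback raises the saliency of the next memory. For the input-driven plasticity (IDP) model with HardTanh activation, a reduction to infinitely fast retrieval predicts the critical gain $4$. We determine the critical gain of the full, noise-free equations, uniformly over bounded timescale ratios $\varepsilon=\tau_x/\tau_z$, for long cycles whose consecutive memories have a small overlap $\delta$. It is asymptotic to $K\big(2\varepsilon\log(1/\delta)/J(\varepsilon)\big)$, with explicit functions $K$ and $J$. Above this gain a cue starts a sequence that never stops, and below it the activity converges to the origin. The value $4$ is recovered exactly when $\varepsilon\log(1/\delta)\to0$. At fixed $\varepsilon$, including $\tau_x\ge\tau_z$, we obtain the sharp threshold for every concave sigmoid and show that the escape time is asymptotic to $\max\{\tau_z,2\tau_x\}\log\kappa$, where $\kappa$ is the gain.

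## 1 Introduction

In a Hopfield network, recall is relaxation to a stored equilibrium [Hopfield, 1984]. Recalling a sequence requires a second mechanism that moves the state onward. Kleinfeld [1986] and Sompolinsky and Kanter [1986] used delayed asymmetric couplings. Herron et al. [2023] combined slow modulation of the symmetric couplings with a small directional bias, and Karuvally et al. [2025] estimated escape times in a softmax network with a slow population.

The closest work concerns the IDP model of Betteti et al. [2025]. Betteti et al. [2026a] added saliency feedback and assumed that the state jumps to the next memory as soon as the current one loses stability. For HardTanh they derived the map $Z\mapsto\kappa(1-1/Z)$, the critical gain $4$, and the limiting escape time. Betteti et al. [2026b] extended this reduction to smooth activations and transition graphs. Both papers compute their thresholds in the limit $\tau_x/\tau_z\to0$. The second leaves open the range of timescale ratios for which transitions occur without noise or numerical error.

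In this paper we treat the unreduced equations at arbitrary timescale ratio and for all time. The next memory must be amplified from the small signal that it receives through its overlap with the current one. Comparing the required and the available amplification gives a sharp threshold (Theorem 1). For separated timescales this yields a family of saliency maps whose endpoint is the map above (Theorem 2). For comparable timescales it yields a threshold and an escape time for general sigmoids (Theorem 3). Integrating a growth rate to locate a delayed jump is a classical idea [Neishtadt, 1987; Berglund and Gentz, 2002; Hsu and Ruan, 2021]. Here the timescale ratio need not be small, and the errors must be controlled through infinitely many transitions.

## 2 Retrieval: the IDP Hopfield model with weak crosstalk

Let $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ be the memories, indexed modulo $P$. Put $M=N^{-1/2}[\xi^1,\dots,\xi^P]$ and let $A$ be the cyclic shift. In units where $\tau_z=1$, the model of Betteti et al. [2026a] is

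$$
\varepsilon\dot x=-x+M\operatorname{diag}(z\odot z)M^\top\Psi(x),\qquad
\dot z=-z+\frac{\kappa}{\sqrt N}AM^\top\Psi(x).
\tag{1}
$$

The map $\Psi$ applies a *sigmoid* $\psi$ to each coordinate. By this we mean an odd function, concave on $[0,\infty)$, with $\psi'(0)=1$ and $\psi(\infty)=1$. We write $\psi'$ for the right derivative. Examples are $\tanh u$, $u/(1+|u|)$, and the HardTanh $\max\{-1,\min\{u,1\}\}$.

The network starts from the *cue*

$$
x(0)=Z_0^2\xi^1,\qquad z(0)=(Z_0,0,\dots,0),\qquad 1<Z_0\le\kappa .
$$

The upper bound is natural because the box $|z_n|\le\kappa$ is invariant and attracting. The solution is $x=\sum_n a_n\xi^n$, where

$$
\varepsilon\dot a_n=-a_n+z_n^2m_n,\qquad
\dot z_n=-z_n+\kappa m_{n-1},\qquad
m_n=\tfrac1N\,\xi^n\cdot\Psi(x).
\tag{2}
$$

For exactly orthogonal memories, $x$ never leaves the line $\mathbb R\xi^1$, whatever the gain. We therefore approach orthogonality as a limit. Define the consecutive overlaps $\chi_n=\xi^n\cdot\xi^{n+1}/N$, the remainders $r_n=\sum_{j\ne n}|a_j|$, and the *crosstalk*

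$$
e_n(a)=\frac1{2N}\sum_{i=1}^N\xi_i^n\big[\psi(g_i^n+a_n)+\psi(g_i^n-a_n)\big],
\qquad g_i^n=\sum_{j\ne n}a_j\xi_i^j .
$$

All limits below are along a sequence of networks with $\delta\to0$, and $L=\log(1/\delta)$.

**Assumption 1 (Long cycle with weak crosstalk).** The ratio $\varepsilon>0$ is bounded above, and $P\ge L$. There is $\Lambda\ge1$ with $\log\Lambda\le O(1)+o(\min\{L,1/\varepsilon\})$ such that, uniformly in $n$ and $\|a\|_\infty\le1/\delta$:

- **(A1)** $|\chi_n|\ge\delta$ and $|e_n(a)|\le\Lambda\delta$.
- **(A2)** $|e_{n+1}(a)-\chi_n\psi(a_n)|\le\delta(\Lambda r_n+o(1))$.
- **(A3)** $N^{-1}\|\sum_ju_j\xi^j\|_1\le2\|u\|_2$ for all $u\in\mathbb R^P$.

**Proposition 1.** *Assumption 1 holds with probability tending to one in each of the following cases.*

*(a) Weakly correlated memories, with any bounded $\varepsilon$. The rows $(\xi_i^1,\dots,\xi_i^P)$ are independent with law proportional to $\prod_n(1+2\delta s_ns_{n+1})$, and $L\le P=o(\delta^2N)$.*

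*(b) Independent uniform memories, with $\log N\le P=N^{o(1)}$ and $\varepsilon\log P\to0$. Here $2L\sim\log N$.*

All proofs are in the Appendix.

## 3 Reasoning: the critical gain at every timescale ratio

We say that the network *retrieves the cycle* if, for all small $\delta$, there are times $t_1<t_2<\cdots\to\infty$ such that, uniformly in $n$:

- every entry of $\Psi(x(t_n))$ is within $o(1)$ of the corresponding entry of $\pm\xi^n$, with equality for HardTanh;
- on $[t_n,t_{n+1}]$, all overlaps other than $m_n$ and $m_{n+1}$ are $o(1)$.

The signs will all be positive when the $\chi_n$ are positive. The network *collapses* if, for all small $\delta$, $(x,z)\to0$ as $t\to\infty$.

The threshold involves two functions. Let $H(u)=u^2-1-2\log u$ for $u\ge1$ and $H(u)=0$ for $u\le1$, and let $H^{-1}$ take values in $[1,\infty)$. Put

$$
K(\lambda)=\min_{Z>1}\frac{Z}{Z-1}\,H^{-1}\big(H(Z)+\lambda\big).
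\tag{3}
$$

This function is continuous and strictly increasing, with $K(0)=4$ and $K(\lambda)\sim\sqrt\lambda$ as $\lambda\to\infty$.

The second function depends on the *profile* $q:\mathbb R\to[0,\infty)$ along which a memory fades:

- For $\varepsilon\ge\frac12$, $q(s)=e^{-s/\varepsilon}$.
- For $0<\varepsilon<\frac12$, $q$ solves $\varepsilon q'=-q+e^{-2s}\psi(q)$ with $q(s)\sim e^{-2s}/(1-2\varepsilon)$ as $s\to-\infty$.
- For $\varepsilon=0$, $q(s)$ is the largest root of $q=e^{-2s}\psi(q)$.

Define

$$
h(s)=\int_{-\infty}^se^{u-s}\psi(q(u))\,du,\qquad
J(\varepsilon)=2\int_{-\infty}^{\infty}h(s)^2\psi'(q(s))\,ds .
\tag{4}
$$

For HardTanh, $J$ is continuous, $J(0)=1$, and

$$
J(\varepsilon)=\frac{1+3\varepsilon+\varepsilon^2}{1+\varepsilon}\qquad(\varepsilon\ge\tfrac12).
\tag{5}
$$

**Theorem 1 (Critical gain).** *Let $\psi$ be HardTanh, let Assumption 1 hold, and set*

$$
\kappa_{\rm critical}=K\!\left(\frac{2\varepsilon\log(1/\delta)}{J(\varepsilon)}\right).
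$$

*Fix $\gamma>1/4$ and take $Z_0=\kappa=\gamma\,\kappa_{\rm critical}$. If $\gamma>1$, the network retrieves the cycle. If $\gamma<1$, it collapses.*

The restriction $\gamma>1/4$ only ensures $Z_0>1$. Theorem 1 follows from two more detailed results, according to whether $\varepsilon L$ stays bounded.

### 3.1 Separated timescales: the delayed saliency map

A memory entered with saliency $Z$ is held for a time $\log Z$, during which its successor's saliency rises to $Y=\kappa(1-1/Z)$. Part of this saliency is then lost while the successor is amplified. With $\lambda=\lim2\varepsilon L$, what remains is

$$
F(Z)=H^{-1}\big(H(\kappa(1-1/Z))-\lambda\big),
\tag{6}
$$

defined when $H(Y)>\lambda$. For $\kappa>K(\lambda)$ this map has exactly two fixed points $Z_-<Z_+$.

**Theorem 2.** *Let $\psi$ be HardTanh and let Assumption 1 hold. Suppose that $2\varepsilon L\to\lambda<\infty$, and that $\kappa$ and $Z_0$ converge to finite limits greater than $1$, denoted by the same letters.*

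*(i) If $\kappa>K(\lambda)$ and $Z_0>Z_-$, the network retrieves the cycle. Put $Z_n=F^n(Z_0)$ and $Y_n=\kappa(1-1/Z_n)$, so that $Z_n\to Z_+$. Uniformly in $n$, memory $n+1$ is held exactly for a time $\log Z_n+o(1)$. A silent interval, in which $\|x\|_\infty=o(1)$, follows and lasts $\log(Y_n/Z_{n+1})+o(1)$.*

*(ii) If $\kappa<K(\lambda)$, or if $\kappa>K(\lambda)$ and $Z_0<Z_-$, the network collapses.*

At $\lambda=0$, (6) is the map of Betteti et al. [2026a], and the silent intervals disappear. For the independent memories of Proposition 1(b), the critical gain is asymptotic to $K(\varepsilon\log N)$. It tends to $4$ if and only if $\tau_x/\tau_z\ll1/\log N$.

### 3.2 Comparable timescales: amplification by the gain

When $\varepsilon L\to\infty$, the required gain is large. The successor then grows at a rate of order $\kappa^2/\varepsilon$, so transitions are sharp even when the feature layer has the longer time constant.

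**Theorem 3.** *Let $\psi$ be any sigmoid and let Assumption 1 hold. Suppose that $\varepsilon\to\varepsilon_0\in[0,\infty)$, $\varepsilon L\to\infty$, $\liminf Z_0/\kappa>0$, and*

$$
\kappa\sim\gamma\sqrt{2\varepsilon L/J(\varepsilon_0)},\qquad\gamma>0 .
$$

*(i) If $\gamma>1$, the network retrieves the cycle, and uniformly in $n$,*

$$
t_{n+1}-t_n=\big(\max\{1,2\varepsilon\}+o(1)\big)\log\kappa .
$$

*(ii) If $\gamma<1$, it collapses without making a transition.*

For example, HardTanh with $\tau_x=\tau_z$ has critical gain asymptotic to $\sqrt{\frac45\log(1/\delta)}$.

**Corollary 1.** *In Theorems 2(i) and 3(i), system (1) has a periodic orbit that retrieves the cycle.*

**Corollary 2.** *Take independent uniform memories, any sigmoid, fixed $P\ge3$ and fixed $\varepsilon>0$. Let $Z_0=\kappa=\gamma\sqrt{\varepsilon\log N/J(\varepsilon)}$. With probability tending to one as $N\to\infty$, the network visits $\pm\xi^1,\dots,\pm\xi^P$ in order if $\gamma>1$, and collapses if $0<\gamma<1$.*

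## 4 Conclusions

Sequential retrieval in the IDP network does not require a small timescale ratio. Its cost in gain is governed by $\varepsilon\log(1/\delta)$, and the threshold $4$ is the endpoint of an explicit critical curve. At large gain, the escape time is set by the longer of $\tau_z$ and $2\tau_x$.

These thresholds concern retrieval from a cue. We have not treated the critical case $\gamma=1$, the uniqueness or asymptotic stability of the periodic orbit, or the analogue of Theorem 2 for other sigmoids. At fixed $\varepsilon$, retrieval for all time is proved under Assumption 1, which covers weakly correlated memories. For independent memories at fixed $\varepsilon$, we prove only the first pass through the sequence.

## 5 Appendix

The letters $c,C$ denote positive constants independent of $\delta$.

### 5.1 Crosstalk: proof of Proposition 1

For $N$ independent samples and a class of two-valued functions of VC dimension $v\ge1$, the expected largest deviation of an empirical mean from its expectation is at most $C\sqrt{v/N}$ [Vershynin, 2018, Theorem 8.3.23]. The functions $s\mapsto s_n\operatorname{sgn}(u\cdot s-b)$ form a class of VC dimension $O(P)$. Also, $\psi$ is an average of translates of $\operatorname{sgn}$. Hence all $e_n(a)$ and $\chi_n$ are, in probability, uniformly within $O(\sqrt{P/N})$ of their means.

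Symmetrization and contraction [Ledoux and Talagrand, 1991] bound the corresponding expected deviation for the functions $|u\cdot s|$, $\|u\|_2\le1$, by $4\sqrt{P/N}$. The covariance of a row is the identity in (b). In (a) its entries are $(d^k+d^{P-k})/(1+d^P)$, where $d=2\delta$ and $k$ is the index difference, so its norm is $1+O(\delta)$. This proves (A3).

In case (a),

$$
\mathbb E[s_{n+1}\mid s_j,\ j\ne n+1]=\frac{d}{1+d^2}(s_n+s_{n+2}).
$$

The summand of $e_{n+1}$ is $s_{n+1}V$, where $V$ does not depend on $s_{n+1}$, $|V|\le1$, and $|V-s_n\psi(a_n)|\le r_n$. Thus

$$
\mathbb E\chi_n\sim2\delta,\qquad|\mathbb Ee_n|\le4\delta,\qquad
\big|\mathbb E[e_{n+1}-\chi_n\psi(a_n)]\big|\le4\delta r_n .
$$

Since $\sqrt{P/N}=o(\delta)$, the assumption holds with $\Lambda=5$.

In case (b), take $\delta=N^{-1/2}P^{-2}$ and $\Lambda=2P^7$. The binomial bound $\mathbb P(|\chi_n|<\delta)\le C(P^{-2}+N^{-1/2})$ gives $\min_n|\chi_n|\ge\delta$ with high probability. Also $|e_n|,|\chi_n|\le P^3\delta$ with high probability. This proves (A1), and (A2) for $r_n\ge P^{-4}$.

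For $r_n\le P^{-4}$, the summand $s_{n+1}(V-s_n\psi(a_n))$ is centred, bounded by $P^{-4}$, and $2$-Lipschitz in $a$ for the $\ell^1$ norm. Hoeffding's inequality on a $1/N$-net with $N^{O(P)}$ points bounds its empirical mean by $CP^{-4}\sqrt{P\log N/N}+2/N=o(\delta)$. ∎

### 5.2 Passive memories: estimates common to both regimes

By (A3), $\|m\|_2\le2\min\{1,\|a\|_1\}$. We may therefore work in the invariant set

$$
|a_n|\le\kappa^2,\qquad|z_n|\le\kappa,\qquad\|z\|_2\le2\kappa .
\tag{7}
$$

In all the theorems $\kappa^2=O(L)$, so $\kappa^2\Lambda\delta=\delta^{1-o(1)}$.

Separating the two values of $\xi_i^n$ gives

$$
m_n=\theta_na_n+e_n,\qquad
\varepsilon\dot a_n=(z_n^2\theta_n-1)a_n+z_n^2e_n .
\tag{8}
$$

Here $\theta_n\in[0,1]$ is the average of $\psi'(|u|)$ over $i$ and over $u\in[g_i^n-|a_n|,g_i^n+|a_n|]$. For $j\ne n$, concavity gives

$$
\psi'(|a_n|+r_n)\le\theta_j\le\psi'\big((|a_n|-r_n)_+\big),\qquad
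|m_n-\psi(a_n)|\le r_n\psi'\big((|a_n|-r_n)_+\big).
\tag{9}
$$

It also gives $u\psi'(u)\le1$, and $u\psi'(u)\to0$ as $u\to\infty$. By (8) and (A1), for $0<\eta\le1$,

$$
|a_n(t)|\le\Big(|a_n(s)|+\frac{\kappa^2\Lambda\delta}{\eta}\Big)
\exp\Big(\frac1\varepsilon\int_s^t(z_n^2\theta_n-1+\eta)_+\Big).
\tag{10}
$$

Fix $p\in(0,1)$, and call memory $j$ *passive* when $z_j^2\theta_j\le1-p$. For a set of passive memories, $S=\sum|a_j|$ satisfies

$$
\varepsilon\dot S\le-pS+4\kappa^2\Lambda\delta .
\tag{11}
$$

Call memory $j$ *clean* when $|a_j|\le B:=2\kappa^2\Lambda\delta/p$ and $|z_{j+1}|\le1/L$.

**Lemma 1.** *For small $\delta$:*

*(a) A clean memory stays clean while it is passive.*

*(b) A memory that is passive for a time $PD/3$, where $D\ge c$ and $D/\varepsilon\to\infty$, becomes clean.*

*(c) If all memories are eventually passive, the network collapses.*

*Proof.* While $j$ is passive, $\varepsilon\frac d{dt}|a_j|\le-p(|a_j|-B/2)$. Once $|a_j|\le B$, the input to $z_{j+1}$ is at most $\kappa(B+\Lambda\delta)=o(1/L)$. This gives (a). Applying the two facts on the two halves of the interval, and using $P\ge L$, gives (b).

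In (c), (11) yields $\limsup_t\|a\|_1\le\delta^{1-o(1)}$, so eventually $\|z\|_2\le1/2$. Since $|m_j|\le\|a\|_1$, (2) then gives $\varepsilon\frac d{dt}\|a\|_1\le-\frac34\|a\|_1$. Hence $a\to0$ and $z\to0$. ∎

We divide trajectories into *steps*, with step $n$ leading from memory $n$ to memory $n+1$. Step $n$ requires memory $n+1$ to be clean at its start. We will show that all memories other than $n,n+1$ are passive during the step, and that its duration is at least some $D$ as in Lemma 1(b). Consequently, **if memories $2,\dots,\lfloor P/2\rfloor$ are clean initially, the requirement holds at every step.** This is the case for the cue.

Changing the signs of $(\xi^j,a_j,z_{j+1})$ preserves (2) and Assumption 1. In analysing a step we may thus take $n=1$, start at time $0$, and assume $a_1(0),z_1(0),\chi_1>0$. Put

$$
\rho=\sum_{j\ne1,2}|a_j|,\qquad\zeta=\max_{j\ne1,2}|z_j| .
$$

The step lemmas apply to arbitrary sequences of admissible starting states. By a subsequence argument, their errors are uniform over those states and over $n$.

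### 5.3 Separated timescales: proof of Theorem 2

#### 5.3.1 One transition

Fix $W>1$ and $p=1-1/W$. A state is *ready* if

$$
a_1\ge W,\qquad z_1\ge W,\qquad0\le z_2\le\kappa-z_1,\qquad\rho\le(W-1)/2,\qquad\zeta\le1 .
$$

Its *level* is $Z=\kappa z_1/(\kappa-z_2)\in[W,\kappa]$. For $W<Z_0$, the cue is ready with level $Z_0$.

**Lemma 2.** *Start from ready states with memory $2$ clean and level tending to $Z$. Put $Y=\kappa(1-1/Z)$. If $H(Y)\le\lambda$, the network collapses. If $H(Y)>\lambda$ and $F(Z)>W$, it reaches a ready state for memory $2$ with $z_2=W$ and level $F(Z)+o(1)$. This takes time $\log(z_1(0)Y/W)+o(1)$, and all memories $j\ne1,2$ are passive throughout.*

*Proof.* Let $T=\log z_1(0)$. Put $Z'=F(Z)$ if $H(Y)>\lambda$ and $Z'=\min\{Y,1\}$ otherwise, and let $t_*=T+\log(Y/Z')$.

*Saturation.* While $a_1-r_1\ge1$, we have $\Psi(x)=\xi^1$ and $\theta_j=0$ for $j\ne1$. Then $z_j=z_j(0)e^{-t}+o(1)$ for $j\ne2$, and $\dot z_2=\kappa-z_2$. Moreover,

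$$
a_1\ge\min\{W,z_1^2\}-o(1),\qquad|a_2|\le B,\qquad\rho\le\rho(0)e^{-t/\varepsilon}+\delta^{1-o(1)} .
$$

Saturation therefore lasts until $T-o(1)$, when $z_2=Y+o(1)$. During it $m_2=\chi_1$. Since $\varepsilon\log\Lambda\to0$, at each fixed time in $(0,T)$ we have

$$
a_2=\chi_1(z_2^2+o(1)).
\tag{12}
$$

*The silent interval.* Let $\tau$ be the first time at which $|a_2|=1/L$, so that $\tau\ge T-o(1)$. Fix a small $\eta_0>0$. We claim that $z_j^2\le1/W$ for $j\ne1,2$ on $[T-\eta_0,\min\{\tau,t_*\}+2\eta_0]$.

The inequality is strict at the left endpoint. While it holds, these memories are passive, so $\Lambda\rho=o(1)$ by (11). Hence $\dot z_j=-z_j+o(1)$ for $j\ne2,3$. Cleanliness of memory $2$ and the definition of $\tau$ give $|z_3|\le2\kappa\eta_0+o(1)$. The inequality thus stays strict, which proves the claim.

On this interval $z_1=e^{T-t}+o(1)$, and $z_1$ is decreasing. By (8), $a_1=o(1)$ for $t\ge T+\eta$, for every fixed $\eta>0$. It follows that $z_2=Ye^{T-t}+o(1)$ for $t\ge T$. Apply (10) from time $T-\eta$ and let $\eta\downarrow0$. For $t\ge T$,

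$$
2\varepsilon\log|a_2(t)|\le-\lambda+H(Y)-H(Ye^{T-t})+o(1).
$$

The right side has a negative limit for $T\le t<t_*$, while $\varepsilon\log L\to0$. Hence $\tau\ge t_*-o(1)$, and the preceding estimates hold on $I=[T-\eta_0,t_*+\eta_0]$.

*Collapse.* Suppose $H(Y)\le\lambda$. On $[t_*+\eta_0/2,t_*+\eta_0]$ all $|z_j|$ are at most $1-c$, so $\|a\|_1=o(1)$ at the end of this interval. While all $|z_j|\le1-c/2$, (11), with a smaller $p$, keeps $\|a\|_1=o(1)$. This in turn prevents any $|z_j|$ from reaching $1-c/2$. Lemma 1(c) applies.

*A lower bound on the successor.* Suppose now $H(Y)>\lambda$. For small $\eta_0$ we have $z_2^2\ge1+c_0$ on $I$, with $c_0>0$. Fix $0<\nu<c_0/(8\kappa^2)$. We show that

$$
a_2\ge\chi_1/4\quad\text{on }I.
\tag{13}
$$

This holds initially by (12). At $a_2=\chi_1/4$, (A2) gives

$$
\varepsilon\dot a_2\ge
\begin{cases}
\chi_1\big(z_2^2/2-1/4-o(1)\big),&a_1\ge1/2,\\
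\chi_1\big(c_0/4-\kappa^2\nu-o(1)\big),&-\nu\le a_1\le1/2 .
\end{cases}
$$

The second line uses $\theta_2=1$. Both bounds are positive. So (13) can fail only after an interval $[t',t'']$ on which $a_2\ge\chi_1/4$ and $a_1$ travels from $1/4$ to $-\nu$, staying between these values.

Suppose $a_2<1/2$ throughout this interval. Then $\theta_1=\theta_2=1$ there. Since $\dot a_1(t')\le0$, (8) gives $z_1^2\le1+C\Lambda\delta$ at $t'$, and hence afterwards. Thus $\varepsilon\dot a_1\ge-C\Lambda\delta$ whenever $-\nu\le a_1\le0$, and $t''-t'\ge c\varepsilon/(\Lambda\delta)$. On the other hand $\varepsilon\dot a_2\ge ca_2$, by (A2) when $a_2\le\sqrt\delta$ and by (A1) otherwise. This forces $t''-t'=O(\varepsilon L)$, a contradiction.

The trajectory must therefore enter $\{|a_1|\le\frac12+\nu,\ a_2\ge\frac12\}$, at a time after which $z_1\le1+o(1)$. It cannot leave this set during $I$. Indeed, (8) gives

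$$
m_1=\tfrac12\big[\psi(a_2+a_1)-\psi(a_2-a_1)\big]+o(1),
$$

and the same formula with the indices exchanged. On the face $a_2=\frac12$ we get $m_2\ge(1-\nu)/2-o(1)$. On the faces $|a_1|=\frac12+\nu$ we get $|m_1|\le(1+\nu)/2+o(1)$. In both cases the vector field points inward. This proves (13).

*Arrival.* On $[T+\eta,t_*+\eta_0]$ we have $m_2=(1+o(1))\psi(a_2)$. This follows from (A2) and (13) for $a_2\le\sqrt\delta$, from (A1) for $\sqrt\delta\le a_2\le\frac12$, and from (9) for larger $a_2$. While $a_2\le1$, therefore,

$$
\varepsilon\tfrac d{dt}\log a_2=z_2^2-1+o(1).
$$

Now $2\varepsilon\log(\chi_1/4)\ge-\lambda-o(1)$ and $2\int_T^{t_*}(z_2^2-1)\to\lambda$. Since $\eta$ is arbitrary, $a_2$ reaches $1$, and then $z_2^2+o(1)$, at time $t_*+o(1)$.

At that time memory $2$ is saturated and $z_3=o(1)$. The saturation estimates now give

$$
z_2=Z'e^{t_*-t}+o(1),\qquad z_3=\kappa(1-e^{t_*-t})+o(1).
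$$

End the step when $z_2$ decreases through $W$. Then $a_2=W^2+o(1)$, and the state is ready with level $Z'+o(1)$. ∎

#### 5.3.2 Iteration

Let $U(Y)=H^{-1}(H(Y)-\lambda)\le Y$. Then $U'=H'(Y)/H'(U)>0$ and

$$
U''=U'H'(Y)\left[\frac{H''}{H'^2}(Y)-\frac{H''}{H'^2}(U)\right]\le0,
$$

because $H''/H'^2$ decreases on $(1,\infty)$. Thus $F$ is increasing and strictly concave. It is less than $\kappa$, and it tends to $1$ at the left endpoint of its domain, which exceeds $1$. Also, $F(Z)\ge Z$ exactly when $\kappa$ is at least the expression minimized in (3).

For $\kappa>K(\lambda)$ there are therefore exactly two fixed points, and $F(Z)>Z$ exactly between them. In case (i), choose $Z_-<W<\underline Z<\min\{Z_0,Z_+\}$. The map $F$ sends $[\underline Z,\kappa]$ into its interior, so Lemma 2 applies indefinitely. The iterates of $F$ converge to $Z_+$, and $F$ sends every small closed interval centred at $Z_+$ into its interior. Hence the true levels stay within $o(1)$ of $F^n(Z_0)$ for all $n$. The claims about durations and overlaps follow from the proof of Lemma 2.

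In case (ii), the iterates leave the domain of $F$ after finitely many steps. Choose $W>1$ below all of them and apply Lemma 2 finitely many times. ∎

### 5.4 Comparable timescales: proof of Theorem 3

In this section $\kappa\to\infty$ and $\kappa^2/\varepsilon\asymp L$. In particular $(\log\kappa)/\varepsilon=o(L)$. The functions $q,h$ and the constant $J$ are taken at $\varepsilon_0$.

#### 5.4.1 The fading profile

We first check that $q$ is well defined for $0<\varepsilon_0<\frac12$. Put $\beta=1-2\varepsilon_0$. The function $u=qe^{2s}$ must solve $\varepsilon_0u'=-\beta u+\psi(ue^{-2s})$. The solutions with $u(-k)=1/\beta$ are nonincreasing in $k$. For each $\eta>0$ they stay above $(1-\eta)/\beta$ up to a time independent of $k$. Their limit gives $q$.

Since $\psi(u)/u$ is nonincreasing, any two positive solutions $q,\tilde q$ of the profile equation satisfy

$$
|\log(q/\tilde q)|\ \text{is nonincreasing}.
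\tag{14}
$$

This gives uniqueness. The quantity $\varepsilon_0q'/q=-1+e^{-2s}\psi(q)/q$ is negative near $-\infty$ and has derivative $-2$ at any zero. It therefore has no zero.

For every $\varepsilon_0\ge0$, then, $q$ is strictly decreasing where it is positive. It grows exponentially at $-\infty$ and decays at least exponentially at $+\infty$. Since $\psi'(q)\le1/q$, we have $0<J<\infty$.

**Lemma 3.** *Suppose that, with errors uniform in $t\ge0$,*

$$
\varepsilon\dot a_1=-a_1+z_1^2(\psi(a_1)+o(1)),\quad
z_1=z_1(0)e^{-t}+o(1),\quad
\dot z_2=-z_2+\kappa(\psi(a_1)+o(1)).
\tag{15}
$$

*Suppose also that $a_1(0)\asymp\kappa^2$, $z_1(0)\asymp\kappa$, $|z_2(0)|\le\kappa$, and $a_1>0$ for $t=O(\log\kappa)$. Then there is $T\sim\max\{1,2\varepsilon\}\log\kappa$ such that, for every $\eta>0$ and locally uniformly in $s$,*

$$
q(s+\eta)-o(1)\le a_1(T+s)\le q(s-\eta)+o(1),
$$

$$
z_2(T+s)/\kappa\to h(s),\qquad|z_1(T+s)|\le e^{-s}+o(1).
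$$

*The supremum and the integral of $1/a_1$ over $[0,T-S]$ tend to $0$ as $\delta\to0$ and then $S\to\infty$.*

*Proof.* Let $T_R$ be the first time at which $a_1=R$. Write $\omega$ for errors that vanish as $\delta\to0$ and then $R\to\infty$. Up to $T_R$, variation of constants gives

$$
a_1=a_1(0)e^{-t/\varepsilon}+(1+\omega)z_1(0)^2E(t)+o(1),\qquad
E(t)=e^{-2t}\int_0^{t/\varepsilon}e^{-(1-2\varepsilon)u}du .
\tag{16}
$$

Thus $a_1\asymp\kappa^2f$, where $f=e^{-t/\varepsilon}+E$ solves $\varepsilon\dot f=-f+e^{-2t}$ with $f(0)=1$. With $\mu=\min\{2,1/\varepsilon\}$,

$$
e^{-\mu t}\le f(t)\le C(1+t)e^{-\mu t},\qquad
f(t+s)=f(t)e^{-s/\varepsilon}+e^{-2t}E(s)\le f(t)f(s).
$$

Hence $T_R\sim(2/\mu)\log\kappa$ and $a_1(t)\ge cR/f(T_R-t)$. It follows that $\int_0^{T_R}dt/a_1\le C/R$. Also $z_2(T_R)=(1+\omega)\kappa$.

If $\varepsilon_0\ge\frac12$, the integral in (16) tends to infinity at $t=T_R$, so $z_1(T_R)=o(1)$. Then $a_1(T_R+s)\to Re^{-s/\varepsilon_0}$, and we take $T=T_1$.

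If $\varepsilon_0<\frac12$, take $T=\log z_1(0)$. By (16), $z_1(T_R)^2=(1+\omega)(1-2\varepsilon_0)R$. For $\varepsilon_0>0$, continuous dependence and (14) give $a_1(T+s)=(1+\omega)q(s)$. For $\varepsilon_0=0$ and $s\ne0$, the function $-u+e^{-2s}\psi(u)$ is positive on $(0,q(s))$ and negative above $q(s)$. Scalar comparison, with $\varepsilon\to0$, gives the stated bounds on $a_1$.

In all cases $T-T_R$ is bounded for fixed $R$ and tends to infinity with $R$. Integrating the equation for $z_2$ and letting $R\to\infty$ finishes the proof. ∎

#### 5.4.2 One transition

Take $p=9/10$. Call a state *$C_0$-ready* if

$$
a_1\ge\kappa^2/C_0,\qquad z_1\ge\kappa/C_0,\qquad\rho\le C_0,\qquad\zeta\le C_0 .
$$

**Lemma 4.** *Fix $C_0$ and start from $C_0$-ready states with $|a_2|\le B$. If $\gamma<1$, the network collapses without a transition. If $\gamma>1$, it reaches a $C_*$-ready state for memory $2$ after a time asymptotic to $\max\{1,2\varepsilon\}\log\kappa$. Throughout, all memories $j\ne1,2$ are passive and have $m_j=o(1)$. The constant $C_*$ depends only on $\psi,\varepsilon_0,\gamma$.*

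*Proof.* Let $\tau\le\infty$ be the first time at which $|a_2|=\kappa^{-2}$. By (8),

$$
a_1(t)\ge a_1(0)e^{-t/\varepsilon}-\kappa^2\Lambda\delta>0\qquad\text{for }t=O(\log\kappa).
\tag{17}
$$

*Reduction before $\tau$.* Work on the maximal initial subinterval of $[0,\tau]$ on which $\rho\le C_0+1$ and $|z_j-z_j(0)e^{-t}|\le1/10$ for $j\ne2$. At bounded times $z_1\ge c\kappa$, and $m_1\ge\frac12$ whenever $a_1$ is large. Hence $a_1\ge c\kappa^2$, and (9) gives

$$
\kappa^2\theta_j=o(1)\qquad(j\ne1,\ t\text{ bounded}).
\tag{18}
$$

After a bounded time, $z_j^2\le1/10$ for $j\ne1,2$. These memories are therefore passive on the whole subinterval, and

$$
\rho\le C_0e^{-0.9t/\varepsilon}+\delta^{1-o(1)} .
\tag{19}
$$

We claim that $\kappa r_1\psi'((|a_1|-r_1)_+)=o(1)$. For $t\le\frac32\varepsilon\log\kappa$, (17) and (19) bound this quantity by $2\kappa r_1/a_1=O(\kappa^{-0.85})$. At later times it is at most $\kappa r_1=O(\kappa^{-0.35})$.

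By (8) and (9), $m_1=\psi(a_1)+o(1)$ and $\kappa m_j=o(1)$ for $j\ne1$. Thus $z_j=z_j(0)e^{-t}+o(1)$ for $j\ne2$. Both defining inequalities are strict, so the subinterval is all of $[0,\tau]$, and (15) holds there.

We apply Lemma 3 after continuing (15) past $\tau$ with zero errors. Its conclusions will be used only up to $\tau$. In particular, for each fixed $s$ we have $z_2\ge c\kappa$ on $[2,T+s]$.

*A lower bound on the successor.* Choose $0<u_0\le1$ with $\psi'(2u_0)\ge\frac12$. Since $\varepsilon\log\Lambda=O(1)$, (19) gives a constant $\sigma_0\ge2$ such that $\Lambda\rho\le u_0/8$ for $t\ge\sigma_0$.

By (18), $|a_2|\le B$ at bounded times. On any fixed interval $[\sigma_0,\sigma_1]$ we have $z_2\ge\kappa/2$, and (A2) gives $e_2\ge\chi_1/2$. So for a large constant $\sigma_1$,

$$
a_2(\sigma_1)\ge-Be^{-0.9(\sigma_1-\sigma_0)/\varepsilon}
+\tfrac18\kappa^2\chi_1\big(1-e^{-(\sigma_1-\sigma_0)/\varepsilon}\big)\ge\chi_1 .
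$$

The bound $a_2\ge\chi_1$ persists up to $\min\{\tau,T+s\}$. Indeed, at $a_2=\chi_1$, considering $a_1\le u_0$ and $a_1\ge u_0$ separately gives $\theta_2+\psi(a_1)\ge u_0/2$. Therefore

$$
\varepsilon\dot a_2\ge\chi_1\big[z_2^2(u_0/2-u_0/8-o(1))-1\big]>0 .
$$

*Amplification.* Put $G(s)=2\int_{-\infty}^sh^2\psi'(q)$. By (9) and Lemma 3, $\theta_2(T+s)\to\psi'(q(s))$ for almost every $s$. On $[0,T-S]$, with $S$ large, $\theta_2\le2/a_1$. Hence $\int_0^{T+s}z_2^2\theta_2=\frac12\kappa^2(G(s)+o(1))$.

We claim that, as long as $T+s\le\tau$,

$$
\frac{\log a_2(T+s)}{L}=-1+\gamma^2\frac{G(s)}{J}+o(1).
\tag{20}
$$

The upper bound is (10) with $\eta=1$, and it also bounds $|a_2|$ at all earlier times. For the lower bound, note that $\Lambda\rho=o(1)$ and $a_1>0$ on $[T-S,T+s]$. Thus $e_2\ge-o(1)a_2$ there, by (A2) if $a_2\le\sqrt\delta$ and by (A1) otherwise. Integrate (8) from $a_2(T-S)\ge\delta$, use $1/\varepsilon=o(L)$, and let $S\to\infty$. This proves (20).

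*The case $\gamma<1$.* Put $b=(1-\gamma^2)/2$. By (20), $|a_2|\le\delta^b$ up to $T+S$, for every fixed $S$. Given a small $\eta>0$, choose $S$ so that $a_1$, $|z_1|$ and $z_2/\kappa$ are at most $\eta$ at time $T+S$.

Measure time from that instant. Up to $\tau$, (15) and (8) give

$$
|a_1|\le\eta e^{-t/(2\varepsilon)}+\Lambda\delta,\qquad
|z_2|\le C\eta\kappa e^{-ct}+o(1),
$$

with $c,C$ independent of $\eta$. Thus $\int(z_2^2-\frac12)_+\le C\eta^2\kappa^2$. For small $\eta$, (10) gives $|a_2|\le\delta^{b/2}$, so $\tau=\infty$. Eventually every memory is passive, and Lemma 1(c) applies.

*The case $\gamma>1$.* The function $G$ is strictly increasing where it is positive. Let $s_*$ solve $G(s_*)=J/\gamma^2$. By (20),

$$
\tau=T+s_*+o(1),\qquad a_2(\tau)=\kappa^{-2}.
$$

At time $\tau$ we have $\rho,\zeta=o(1)$, $|z_1|\le e^{-s_*}+o(1)$, and $z_2\sim\kappa h(s_*)$.

There are constants $u_*,\eta>0$ with $\psi'(u_*)>0$ and $a_1(\tau)\le u_*-3\eta$. To see this, choose $s'<s_*$ with $\psi'(q(s'))>0$, which is possible because $G(s_*)>0$. Take $u_*=q(s')$ if this is positive, and $u_*=u_0$ otherwise.

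Now measure time from $\tau$. Work on the maximal initial subinterval of $[0,1]$ on which

$$
z_2\ge\kappa h(s_*)/3,\qquad r_2\le u_*-\eta .
\tag{21}
$$

There $\theta_2a_2\ge\psi'(u_*)\min\{a_2,\eta\}$, and so $\varepsilon\dot a_2\ge c\kappa^2\min\{a_2,1\}-a_2$. Hence $a_2$ reaches $1$ within time $O(\varepsilon\kappa^{-2}\log\kappa)$, and

$$
a_2\ge c\kappa^2\min\{t/\varepsilon,1\}\qquad\text{for }t\ge\Delta:=\varepsilon\kappa^{-3/2}.
\tag{22}
$$

On $[0,\Delta]$, every $z_j$ changes by $o(1)$. Memories $j\ne1,2$ stay passive, and $r_2$ increases by at most $o(1)$. After $\Delta$, (9) gives $\theta_j\le\psi'(a_2/2)=o(1/a_2)$ for $j\ne2$. By (22), for these $j$,

$$
\kappa\int|m_j|\,dt=O\Big(\kappa\Delta+\frac{1+\varepsilon\log\kappa}{\kappa}+\kappa\Lambda\delta\Big)=o(1).
$$

Thus $z_j=z_j(0)e^{-t}+o(1)$ for $j\ne3$, while $|z_3|\le o(1)+\kappa t$. Since $a_2\ge c\kappa^2t$, we obtain $z_j^2\theta_j=o(1)$ for all $j\ne2$ after time $\Delta$.

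By (11), $r_2\le u_*-2\eta$. Also $z_2\ge\kappa(h(s_*)/e-o(1))$. Both inequalities in (21) are strict, so they hold on all of $[0,1]$.

End the step one time unit after $\tau$. The state is then ready for memory $2$, with constants determined by $s_*$, $u_*$ and $\eta$. None of these depends on $C_0$. ∎

The cue is $C_0$-ready for some $C_0$. Because $C_*$ does not depend on $C_0$, Lemma 4 can be applied indefinitely, with cleanliness supplied by Section 5.2. At a ready state $a_1-r_1\to\infty$, so $\Psi(x)=\xi^1+o(1)$, with equality for HardTanh. This proves Theorem 3. ∎

### 5.5 Assembling the regimes: proofs of Theorem 1 and the corollaries

*The functions $K$ and $J$.* The minimum in (3) is attained in a compact set of $Z$, locally uniformly in $\lambda$. This gives continuity and strict monotonicity. We have $K(0)=\min Z^2/(Z-1)=4$. The bound $H^{-1}(\lambda)\ge\sqrt\lambda$ and the choice $Z=\lambda^{1/4}$ give $K(\lambda)\sim\sqrt\lambda$.

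For HardTanh and $\varepsilon>0$, translate the profile so that $q(0)=1$. Then $h(0)=1$, $J=2\int_0^\infty h^2$, and for $s>0$,

$$
q(s)=\exp\left(\frac{(1-2\varepsilon)_+(1-e^{-2s})/2-s}{\varepsilon}\right).
$$

Dominated convergence gives continuity of $J$, including at $0$, where $h=e^{-s}$ and $J=1$. For $\varepsilon\ge\frac12$ and $\varepsilon\ne1$, $h=(e^{-s}-\varepsilon e^{-s/\varepsilon})/(1-\varepsilon)$. Integration, with continuity at $\varepsilon=1$, gives (5).

*Theorem 1.* It suffices to prove the claim along a subsequence of any given subsequence. We may therefore assume $\varepsilon\to\varepsilon_0$ and $2\varepsilon L\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $\varepsilon_0=0$ and $\kappa\to\gamma K(\lambda)$. Theorem 2 applies, since $Z_0=\kappa>Z_+$ when $\gamma>1$. If $\lambda=\infty$, then $\kappa\sim\gamma\sqrt{2\varepsilon L/J(\varepsilon_0)}$ and Theorem 3 applies. ∎

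*Corollary 1.* Consider the ready states satisfying (7) in which memories $2,\dots,\lfloor P/2\rfloor$ are clean. In Theorem 2, restrict the level to $[\underline Z,\kappa]$. In Theorem 3, use the constant $C_*$. In the original coordinates, fix the signs so that $a_1>0$ and $\chi_Pz_1>0$. These states form a nonempty compact convex set.

Each step ends at a transversal crossing or one time unit after one, so it depends continuously on its starting state. After $2P$ steps the signs are restored, and Lemma 1 restores cleanliness. The resulting map sends the set into itself. Brouwer's theorem gives a fixed point, and hence a periodic orbit. ∎

*Corollary 2.* For fixed $P$, the empirical law of the rows is within $O(N^{-1/2})$ of the uniform law in total variation, in probability. Each $\sqrt N\chi_n$ is asymptotically standard normal. The bounds on the summands in Section 5.1 then show that, with probability at least $1-\eta$, (A1)–(A3) hold with $\delta=c_\eta N^{-1/2}$ and $\Lambda=C_\eta$.

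Lemma 4 does not use $P\ge L$. The coordinates $a_2,\dots,a_P$ start at zero and stay bounded by $B$ while passive. Apply Lemma 4 once if $\gamma<1$ and $P-1$ times if $\gamma>1$, and let $\eta\downarrow0$. ∎
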